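# How Much Does Privacy Cost a Truthful Mechanism?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao showed that, in a game with $q$ types and an anonymous, insensitive objective, any truthful mechanism can be made $(\varepsilon,\eta)$-differentially private while remaining truthful. The additive loss in efficiency is $O(q\log(q/\eta)/\varepsilon)$, which diverges as $\eta\to0$.

We give two transformations that achieve *pure* $\varepsilon$-differential privacy and preserve exact truthfulness. The first covers every mechanism that Xiao's does, and loses $O(q\log(\varepsilon n)/\varepsilon)$ on $n$ players. The second covers mechanisms without money and loses $C(q)/\varepsilon$ regardless of $n$. For a fixed type space this is $O(1/\varepsilon)$, which is optimal.

We also prove that the first bound is tight when $6\le q\le(\varepsilon n)^{0.99}$. In this range there are games with money where truthfulness alone costs nothing, privacy alone costs $O(q/\varepsilon)$, and the two together cost $\Omega(q\log(\varepsilon n)/\varepsilon)$. Allowing a small $\eta>0$, the optimal worst-case loss in this range is $\Theta\big(\frac q\varepsilon\log\min\{\varepsilon n,\varepsilon/\eta\}\big)$.

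## 1 Introduction

A person who contributes data to a collective decision has two concerns: what will be decided, and what the decision will reveal about her. Differential privacy [7] addresses the second by limiting the influence of any one report on the output distribution. Truthfulness addresses the first by ensuring that her influence is best spent on an honest report. A mechanism that collects sensitive data from strategic participants needs both properties.

Xiao [17] showed that the two can be combined whenever the type space is small. His transformation adds a random number of fictitious players of each type, and then runs the given truthful mechanism. Truthfulness survives because a truthful mechanism stays truthful whoever the other players are.

**Pure privacy and incentives** A transformation that only adds players cannot make the histogram purely private, since a count of zero proves that nobody has the corresponding type. This is the source of the parameter $\eta$ in Xiao's theorem, and of the factor $\log(1/\eta)$ in its loss. The obvious remedy is to delete players as well, but that affects incentives: a player whose type is likely to be deleted may prefer to report another type. In this paper we ask whether $\eta$ can nevertheless be removed, and at what cost.

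## 2 Our results

### 2.1 The model

We use the model of [17]. Each of $n$ players has one of $q$ types and a value in $[-1,1]$ for each outcome. The designer's objective depends only on the histogram of types and is insensitive to any single player. It need not be the social welfare. A mechanism is *$\delta$-efficient* if its expected objective is always within $\delta$ of the optimum. It is *truthful* if no player can raise her expected utility by lying. A private, truthful and efficient mechanism is called PTE. Formal definitions are in Section 3.

### 2.2 PTE mechanisms with pure privacy

**Theorem 2.1** (Informal, see Theorems 4.1 and 4.5)**.** *Every truthful, $\delta$-efficient mechanism can be transformed into a truthful, $\varepsilon$-differentially private mechanism with loss*
$$\delta+O\big(q\log(2+\varepsilon n)/\varepsilon\big).$$
*If the given mechanism is moneyless, then so is the new one, and one can also achieve loss $\delta+C(q)/\varepsilon$, where $C(q)$ depends only on $q$.*

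For fixed $q$ and negligible $\eta=n^{-\omega(1)}$, both bounds are asymptotically smaller than Xiao's, while the privacy guarantee is stronger.

**The general transformation** We add two-sided noise to the histogram and truncate at zero. This is purely private, and it distorts incentives only on the rare event that real players are deleted. We cancel the distortion exactly by occasionally drawing the output from a lottery whose effect on expected utilities is equal and opposite. The lottery uses at most $3q+1$ fixed outputs, however large the outcome space is.

**The moneyless transformation** Here we construct a random walk on histograms that can delete any player with probability bounded below in terms of $q$ alone, and that never rewards a false report. The transformation makes one black-box call to the given mechanism and does not look at the valuations. It therefore also preserves ordinal (stochastic dominance) strategyproofness. The constant $C(q)$ we obtain grows extremely fast, so this bound is intended for fixed type spaces.

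### 2.3 The price of truthfulness

**Theorem 2.2** (Informal, see Theorem 5.1)**.** *For $q\ge6$ there are games with a truthful and perfectly efficient mechanism in which every truthful $(\varepsilon,\eta)$-differentially private mechanism loses $\Omega\big(\frac q\varepsilon\log\min\{\varepsilon n/q,\ \varepsilon/\eta\}\big)$.*

This bound applies to all mechanisms, including those designed for the game at hand. It shows that the logarithm in Theorem 2.1 is necessary, and that the bound $C(q)/\varepsilon$ cannot extend to mechanisms with money. It also shows that a factor $\log(\varepsilon/\eta)$ in Xiao's bound is unavoidable as long as $\eta\ge q/n$.

### 2.4 Comparison with related work

**Private mechanism design.** The Exponential Mechanism of McSherry and Talwar [14] is only approximately truthful. Nissim, Smorodinsky and Tennenholtz [15] obtain exact truthfulness but give up privacy. Chen et al. [5] give private and truthful mechanisms for two-candidate elections, discrete facility location, and social welfare with payments. Huang and Kannan [11] show that payments make the Exponential Mechanism truthful for every social welfare game. These results give better bounds on the problems they treat, but they cover neither arbitrary objectives nor arbitrary moneyless mechanisms. We know of no earlier improvement of Xiao's theorem in its full generality.

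**Obtaining pure privacy.** Mixing in a uniformly random output is a standard way to turn approximate privacy into pure privacy; see Balcer and Vadhan [2] and Lin et al. [13]. Mixing preserves truthfulness, but it requires $\eta$ to be smaller than the reciprocal of the number of outputs. Applied to Xiao's noisy histograms, of which there are roughly $n^q$, it gives loss $O(q^2\log n/\varepsilon)$. Our first transformation saves a factor $q$ over this, and our second removes the dependence on $n$.

**Borrowed tools.** Padding with fictitious players is Xiao's idea; see also [4] on non-negative noise. We use geometric noise [9], truncated noise [8], barycentric spanners [1] and cycle inequalities [16]. Our rounding step uses the weights of a discrete box spline [3]. Obtaining divisibility by multiplying all cross differences $z_u-z_t$ is a familiar device in the setting of [10].

## 3 Preliminaries

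Let $\mathbb N=\{0,1,\dots\}$ and $[q]=\{1,\dots,q\}$, and let $e_t$ be the $t$'th standard basis vector. For a vector $g$ we write $g(A)=\sum_{t\in A}g_t$ and $|g|=g([q])$. We write $g_+$ for $g$ with its negative entries replaced by $0$. The notations $O_q$ and $\Omega_q$ hide positive constants depending only on $q$. Throughout, $0<\varepsilon\le1$.

**Games** A game has $n$ players, type space $[q]$, outcome space $S$, and valuation $v:[q]\times S\to[-1,1]$. A non-participation type, if present, is counted among the $q$ types. The global utility $w(h,s)\in[-n,n]$ depends on the outcome and on the histogram $h\in\mathbb N^q$ of types, where $|h|=n$. It is insensitive: $|w(h,s)-w(h',s)|\le\|h-h'\|_1$. We put $\mathrm{loss}(h,s)=\sup_{s'}w(h,s')-w(h,s)$.

**Mechanisms** A mechanism $M$ maps a histogram to a random output $(s,p)\in S\times\mathbb R^q$, and a player who reported $t$ pays $p(t)$. Considering only histograms loses no generality, since one can first permute the players at random [17, Appendix A].

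1. $M$ is *moneyless* if always $p=0$.
2. $M$ is *truthful* if for every histogram $h$ of the other players and all types $t,u$,
$$\mathbb E_{(s,p)\leftarrow M(h+e_t)}[v(t,s)-p(t)]\ \ge\ \mathbb E_{(s,p)\leftarrow M(h+e_u)}[v(t,s)-p(u)].$$
3. $M$ is *$\delta$-efficient* if $\mathbb E[\mathrm{loss}(h,M(h))]\le\delta$ whenever $|h|=n$.

We may assume that $|p(t)|\le P$ for some finite $P>0$, by replacing $p$ with its expectation on each of the finitely many inputs.

**Differential privacy** $M$ is *$(\varepsilon,\eta)$-differentially private* [6] if
$$\Pr[M(h+e_t)\in U]\le e^\varepsilon\Pr[M(h+e_u)\in U]+\eta$$
for all $h,t,u$ and all sets $U$ of outputs. When $\eta=0$ we call it $\varepsilon$-differentially private. It is *$(\varepsilon,\eta,\delta)$-PTE* if it is also truthful and $\delta$-efficient.

**Changing the number of players** We only need the given mechanism to be defined on exactly $n$ players.

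**Lemma 3.1.** *Let $M$ be truthful and $\delta$-efficient on $n$ players. There is a mechanism $\overline M$, defined and truthful on all of $\mathbb N^q$, such that for all $h,g\in\mathbb N^q$ with $|h|=n$,*
$$\mathbb E[\mathrm{loss}(h,\overline M(g))]\le\delta+4\|g-h\|_1 .$$
*It calls $M$ once, has payments bounded by $P$, and is moneyless if $M$ is.*

*Proof.* If $|g|\le n$, add $n-|g|$ players of type $1$ to obtain $g'$, and run $M(g')$. This is truthful.

If $|g|>n$, keep $n$ uniformly random players, let $g'$ be their histogram, run $M(g')$, and multiply $p(t)$ by $g'_t/g_t$ (by $0$ if $g_t=0$). Given $g'$, this factor is the probability that a particular player reporting $t$ was kept. Expected utilities are therefore the same as if only the kept players paid. In that version, fix the set of kept players. A kept player faces $M$, and a deleted player's report is irrelevant. So $\overline M$ is truthful.

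In both cases $\|g'-g\|_1=\big||g|-n\big|\le\|g-h\|_1$, so $\|g'-h\|_1\le2\|g-h\|_1$. Insensitivity gives $\mathrm{loss}(h,s)\le\mathrm{loss}(g',s)+2\|g'-h\|_1$, and the bound follows. ■

**Useful distributions** Put $\alpha=1/(1+\varepsilon/2)$. Then $\alpha^{-2}\le e^\varepsilon$, $1-\alpha\le\varepsilon/2$ and $\alpha\le e^{-\varepsilon/3}$. Let $\mathcal G$ be the distribution on $\mathbb Z$ with mass function $\frac{1-\alpha}{1+\alpha}\alpha^{|x|}$. For $\zeta\leftarrow\mathcal G^q$, the vector $h+\zeta$ is $\varepsilon$-differentially private and $\mathbb E\|\zeta\|_1\le3q/\varepsilon$.

## 4 PTE Mechanisms

### 4.1 A transformation for all mechanisms

**Theorem 4.1.** *If a game has a truthful and $\delta$-efficient mechanism $M$, then it has an $(\varepsilon,0,\delta')$-PTE mechanism $M'$ with*
$$\delta'=\delta+O\big(q\log(2+\varepsilon n)/\varepsilon\big).$$
*$M'$ calls $M$ at most once, and is moneyless if $M$ is.*

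For an output $o=(s,p)$, let $\phi(o)=(v(\cdot,s),p)\in\mathbb R^{2q}$. Whether a mechanism is truthful depends only on the expectation of $\phi$ on each input.

**Lemma 4.2.** *There are $r\le3q+1$ reference outputs $o_1,\dots,o_r$, whose payment vectors sum to zero, such that every output $o$ of $\overline M$ has coefficients $\mu_i(o)\in[-2,2]$ with*
$$\sum_i\mu_i(o)=1,\qquad\sum_i\mu_i(o)\phi(o_i)=\phi(o).$$
*If $M$ is moneyless, the reference outputs have zero payments.*

*Proof.* Let $d\le q$ be the affine dimension of the bounded set $\{v(\cdot,s):s\in S\}$. Choose $s_0,\dots,s_d$ whose value vectors span a simplex with at least half the supremal $d$-dimensional volume. By Cramer's rule, the affine coordinates of any $v(\cdot,s)$ with respect to this simplex are signed ratios of volumes, so they lie in $[-2,2]$. Use these coordinates as the coefficients of the reference outputs $(s_j,0)$.

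If $M$ uses money, add the $2q$ outputs $(s_0,\pm Pe_t)$ with coefficients $\pm p(t)/(2P)$. These coefficients sum to zero and contribute $(0,p)$ to the combination. ■

If $\varepsilon n\le q$, a constant mechanism loses at most $2n\le2q/\varepsilon$, so assume $\varepsilon n>q$. Set $\tau=\lceil\frac3\varepsilon\ln(q\varepsilon n)\rceil$. Call $\zeta\in\mathbb Z^q$ *bad* if some $\zeta_t<-\tau$, and *good* otherwise. Define
$$b=\Pr_{\zeta\leftarrow\mathcal G^q}[\zeta\text{ is bad}],\qquad\sigma=\frac1{8r},\qquad\rho=\frac b{b+\sigma}.$$
Then $0<b\le q\alpha^\tau\le1/(\varepsilon n)$, and
$$\rho\sigma=(1-\rho)b,\qquad\rho\le\frac{8r}{\varepsilon n}.\tag{4.1}$$

> Input: histogram $h$. Write $g(\zeta)=(h+\tau\mathbf 1+\zeta)_+$.
>
> 1. With probability $1-\rho$: sample $\zeta\leftarrow\mathcal G^q$ and output $\overline M(g(\zeta))$.
> 2. Otherwise: sample $\zeta\leftarrow\mathcal G^q$ conditioned on being bad, sample $o\leftarrow\overline M(g(\zeta))$, and output $o_i$ with probability $\frac{1+\sigma}r-\sigma\mu_i(o)$.

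**Algorithm 4.3.** Purely private PTE mechanism based on $M$.

*Proof of Theorem 4.1.* Let $M'$ be Algorithm 4.3. The probabilities in Step 2 sum to $1$, and each is at least $1/r-2\sigma=3/(4r)$.

**Truthfulness** Let $\phi_{\rm good}(h)$ and $\phi_{\rm bad}(h)$ be the expectations of $\phi(\overline M(g(\zeta)))$ conditioned on $\zeta$ being good and bad, respectively. Let $\phi_0=\frac1r\sum_i\phi(o_i)$. By Lemma 4.2 and Equation 4.1,
$$\begin{aligned}\mathbb E[\phi(M'(h))]&=(1-\rho)\big[(1-b)\phi_{\rm good}(h)+b\,\phi_{\rm bad}(h)\big]+\rho\big[(1+\sigma)\phi_0-\sigma\phi_{\rm bad}(h)\big]\\&=(1-\rho)(1-b)\,\phi_{\rm good}(h)+\rho(1+\sigma)\,\phi_0 .\end{aligned}$$
For each good $\zeta$, the histogram $g(\zeta)$ is $h$ plus a fixed non-negative vector. Hence $\phi_{\rm good}$ satisfies the truthfulness inequalities. The vector $\phi_0$ does not depend on $h$ and its payment part is zero, so it contributes equally to both sides of each inequality.

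**Efficiency** Since $h\ge0$, we have $\|g(\zeta)-h\|_1\le q\tau+\|\zeta\|_1$. Step 2 loses at most $2n$. By Lemma 3.1, the total loss is at most
$$\delta+4q\tau+12q/\varepsilon+2n\rho=\delta+O\big(q\log(2+\varepsilon n)/\varepsilon\big),$$
where we used Equation 4.1 and $q<\varepsilon n$.

**Privacy** The choice between the two steps is independent of $h$, so it suffices to show that each is $\varepsilon$-differentially private. Step 1 is a post-processing of $h+\zeta$.

For Step 2, let $\nu$ be the law of $\zeta$ conditioned on being bad. On each axis-parallel line, $\nu$ is proportional either to $\mathcal G$ or to the restriction of $\mathcal G$ to $\{x<-\tau\}$. In both cases it is unimodal, and its largest value is at most $1-\alpha$ times the mass of the line. Shifting $\nu$ by a basis vector therefore changes it by at most $2(1-\alpha)\le\varepsilon$ in $\ell_1$ norm.

So on neighboring inputs the laws of $h+\zeta$ are within $\ell_1$ distance $2\varepsilon$. Since $|\mu_i|\le2$, the probability of selecting $o_i$ changes by at most $4\varepsilon\sigma=\varepsilon/(2r)$. That probability is always at least $3/(4r)$, so it changes by a factor of at most $1+\varepsilon\le e^\varepsilon$. ■

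The reference outputs depend only on $v$ and $P$. Once they are hard-wired, $M'$ needs only to sample its noise, call $M$, evaluate $v$, and solve one linear system of size $O(q)$. We do not claim that they can be found efficiently in every game.

For completeness, we record what Xiao's padding argument gives when the noise is truncated in each coordinate separately, as in [4, 8].

**Proposition 4.4.** *Under the hypothesis of Theorem 4.1, for every $\eta>0$ there is an $(\varepsilon,\eta,\delta')$-PTE mechanism with $\delta'=\delta+O(q\log(2+\varepsilon/\eta)/\varepsilon)$.*

*Proof.* Let $\tau=\lceil\frac3\varepsilon\ln(2+2\varepsilon/\eta)\rceil$. Draw the $\zeta_t$ independently from $\mathcal G$ conditioned on $[-\tau,\tau]$, and output $\overline M(h+\tau\mathbf 1+\zeta)$. Players are only added, so this is truthful, and it loses at most $\delta+8q\tau$.

Changing a report from $t$ to $u$ is offset by replacing $\zeta$ with $\zeta+e_t-e_u$. This changes the probability of $\zeta$ by a factor of at most $e^\varepsilon$, unless $\zeta_t=\tau$ or $\zeta_u=-\tau$. The exception has probability at most $2\alpha^\tau(1-\alpha)/(1-\alpha^\tau)\le2\varepsilon\alpha^\tau\le\eta$. ■

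### 4.2 A transformation for moneyless mechanisms

**Theorem 4.5.** *For every $q$ there is a constant $C(q)$ such that the following holds for all $n$ and $\varepsilon$. If a game with $q$ types has a moneyless, truthful and $\delta$-efficient mechanism $M$, then it has a moneyless $(\varepsilon,0,\delta+C(q)/\varepsilon)$-PTE mechanism. This mechanism runs $M$ once, on a random histogram whose law depends only on the input and on $\varepsilon$.*

For fixed $q\ge2$ and $n\ge4/\varepsilon$, the order $1/\varepsilon$ is optimal. In a two-candidate election, two profiles with opposite margins $\Theta(1/\varepsilon)$ differ in $O(1/\varepsilon)$ reports. On one of them, any private mechanism selects the minority candidate with constant probability.

A *kernel* $X$ assigns to each $h\in\mathbb N^q$ a distribution $X(h,\cdot)$ on $\mathbb N^q$. We write $Xf(h)=\sum_gX(h,g)f(g)$.

**Definition 4.6.** A bounded function $f:\mathbb N^q\to\mathbb R$ is *$t$-monotone* if $f(g+e_t)\ge f(g+e_u)$ for all $g$ and $u$. A kernel $X$ is *faithful* if, for every $t$, the function $Xf$ is $t$-monotone whenever $f$ is.

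Compositions and mixtures of faithful kernels are faithful. A moneyless mechanism is truthful exactly when the expected value of each type $t$ is a $t$-monotone function of the input. Hence applying a faithful kernel before a moneyless truthful mechanism preserves truthfulness.

**Lemma 4.7.** *For every $q$ there is a faithful kernel $X$ such that:*

1. *For every $h$, $\mathbb E_{g\leftarrow X(h,\cdot)}\|g-h\|_1=O_q(1)$.*
2. *Whenever $h,h'\in\mathbb N^q$ and $\|h-h'\|_1=1$, there is $k=O_q(1)$ with $X^k(h,h')=\Omega_q(1)$.*

We derive the theorem from this lemma, which is proved in Section 4.3.

Let $Y=\sum_{k\ge0}2^{-k-1}X^k$. This kernel is faithful and has expected displacement $O_q(1)$. For every $k$ we have $Y(h,g)\ge2^{-k}X^k(h,h')Y(h',g)$. By the second part of the lemma, there is therefore $\Gamma=\Gamma(q)\ge1$ such that
$$Y(h',g)\le\Gamma^{\|h-h'\|_1}\,Y(h,g)\qquad\text{for all }h,h',g.\tag{4.2}$$
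So $Y$ is purely private with a large privacy parameter. We reduce the parameter by running $Y$ on a coarser grid. Set $J=\lceil\Gamma^{2q^2+2}/\varepsilon\rceil$.

> Input: histogram $h$.
>
> 1. For each pair of types $t<u$, independently draw $U$ uniformly from $\{0,\dots,J-1\}$, and add $U$ players of type $t$ and $J-1-U$ players of type $u$. Call the result $x$.
> 2. Let $c=\lfloor x/J\rfloor$, coordinatewise.
> 3. Sample $c'\leftarrow Y(c,\cdot)$ and output $\overline M(Jc')$.

**Algorithm 4.8.** Purely private PTE mechanism based on a moneyless $M$.

*Proof of Theorem 4.5.* Let $T$ be the kernel $h\mapsto c$ of Steps 1 and 2. Every possible $c$ satisfies
$$\|Jc-h\|_1\le\tbinom q2J+qJ\le q^2J.\tag{4.3}$$

**Truthfulness** Fix $h$ and $t\ne u$, and condition on the draws for all pairs other than $\{t,u\}$. On input $h+e_t$, the last player and the pair $\{t,u\}$ together contribute $ie_t+(J-i)e_u$ to $x$, with $i$ uniform in $\{1,\dots,J\}$. On input $h+e_u$ the same holds with $i$ uniform in $\{0,\dots,J-1\}$. Only the terms $i=J$ and $i=0$ fail to cancel, so
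$$Tf(h+e_t)-Tf(h+e_u)=\tfrac1J\,\mathbb E\big[f(c^\circ+e_t)-f(c^\circ+e_u)\big],\tag{4.4}$$
where $c^\circ$ is the result of Step 2 without this contribution. Thus $T$ is faithful.

The map $c'\mapsto Jc'$ is faithful too, by $J$ applications of $t$-monotonicity. As $Y$ is faithful, Algorithm 4.8 is truthful.

**Efficiency** By Equation 4.3, $\mathbb E\|Jc'-h\|_1\le q^2J+J\cdot O_q(1)=O_q(1/\varepsilon)$. Now apply Lemma 3.1.

**Privacy** Fix $c'$ and apply Equation 4.4 to $f(c)=Y(c,c')$. The point $c^\circ+e_t$ is a possible value of $c$ on input $h+e_t$. By Equation 4.3, it lies within distance $2q^2+2$ of every possible value of $c$ on input $h+e_u$. Equation 4.2 then gives $f(c^\circ+e_t)\le\Gamma^{2q^2+2}\,Tf(h+e_u)$. Since $f\ge0$,
$$Tf(h+e_t)\le\big(1+\Gamma^{2q^2+2}/J\big)\,Tf(h+e_u)\le e^\varepsilon\,Tf(h+e_u).$$
So $c'$ is $\varepsilon$-differentially private, and hence so is the output. ■

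### 4.3 A faithful kernel that deletes players

We represent measures on $\mathbb N^q$ by power series in $z=(z_1,\dots,z_q)$, and write $W[m]$ for the coefficient of $z^m$ in $W$. Suppose that for all $h$ and $t\ne u$ the series of a kernel satisfy
$$X(h+e_t)-X(h+e_u)=(z_t-z_u)\,\Lambda,\tag{4.5}$$
where $\Lambda$ is a power series, depending on $h,t,u$, with non-negative summable coefficients. Then
$$Xf(h+e_t)-Xf(h+e_u)=\sum_g\Lambda[g]\big(f(g+e_t)-f(g+e_u)\big),$$
so $X$ is faithful.

Our kernel has one term for each set $A$ of types, which deletes a random player whose type lies in $A$. We multiply this term by a signed series that vanishes when $z_t=z_u$ for $t\in A$ and $u\notin A$. This makes the division in Equation 4.5 possible. The negative coefficients so created are absorbed by the terms of smaller sets, and by a term that only adds players.

*Proof of Lemma 4.7.* **The construction.** For non-empty $A\subseteq[q]$, put $D=|A|!$ and
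$$P_A=\prod_{t\in A}(1+z_t+\dots+z_t^{D-1})\ \prod_{u\notin A}\frac{z_u^D}{1-z_u/2}\ \prod_{t\in A,\,u\notin A}(z_u^D-z_t^D).$$
For $t\in A$ and $u\notin A$, let $P_A^{t,u}=P_A/(z_u-z_t)$, which is again a power series. Let $G=\prod_t(1-z_t/2)^{-1}$, so that $G[m]=2^{-|m|}$. In each of these series the coefficient of $z^m$ has absolute value $O_q(2^{-|m|})$.

Given $h$, write $a_A=h(A)+1$ and $S_A=\sum_{j\in A}h_j/z_j$. For a small rational $\theta=\theta(q)>0$, define
$$\widetilde X(h)=z^h\Big(G+\sum_{A\ne\varnothing}\theta^{|A|}\,\frac{P_AS_A}{a_A}\Big).$$
This has no negative exponents, since $h_jz^h/z_j$ is a polynomial. At $z=\mathbf 1$, all $P_A$ with $A\ne[q]$ vanish. The total mass of $\widetilde X(h)$ is therefore
$$2^q+\theta^qP_{[q]}(\mathbf 1)\,\frac{|h|}{|h|+1},$$
which depends only on $|h|$ and lies between $2^q$ and $O_q(1)$. Let $X(h)$ be $\widetilde X(h)$ divided by its mass. To show that $X$ is a faithful kernel, we must show that $\widetilde X(h)$ and
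$$\widetilde\Lambda=\frac{\widetilde X(h+e_t)-\widetilde X(h+e_u)}{z_t-z_u}$$
have non-negative summable coefficients.

**The divided differences.** The term $z^hG$ contributes $z^hG$ to $\widetilde\Lambda$. Now fix $A$, and abbreviate $a=a_A$ and $S=S_A$, both evaluated at $h$. Adding a player of type $j$ turns $z^hP_AS/a$ into
$$z^hP_A\frac{z_jS+1}{a+1}\quad\text{if }j\in A,\qquad\qquad z^hP_A\frac{z_jS}a\quad\text{if }j\notin A.$$
Since $\widetilde\Lambda$ is symmetric in $t$ and $u$, the contribution of $A$ to it is $\theta^{|A|}z^h$ times one of the following:
$$\begin{cases}P_AS/a&\text{if }t,u\notin A,\\[2pt] P_AS/(a+1)&\text{if }t,u\in A,\\[2pt] \dfrac{P_AS}{a+1}+\dfrac{z_uP_A^{t,u}S}{a(a+1)}-\dfrac{P_A^{t,u}}{a+1}&\text{if }t\in A,\ u\notin A.\end{cases}$$
Consequently both $\widetilde X(h)$ and $\widetilde\Lambda$ are summable power series of the form $z^hW$, where
$$W=G+\sum_{A\ne\varnothing}\theta^{|A|}\Big(E_A+\frac{W_AS_A}{a_A}\Big).\tag{4.6}$$
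Here $E_A$ is either $0$ or $-P_A^{t,u}/(a_A+1)$. The series $W_A$ is $P_A$ times a number in $[\frac12,1]$, plus possibly $z_uP_A^{t,u}$ times a number in $[0,1]$.

**Claim 4.9.** *Let $m\in\mathbb N^q$. Say that $A$ covers $m$ if $m_t<|A|!$ for all $t\in A$ and $m_u\ge(|A|+1)!$ for all $u\notin A$.*

1. *If $A$ covers $m$, then $W_A[m]\ge2^{-|m|-1}$.*
2. *If $W_A[m]<0$, and $j\in A$ has $m_j=0$, then $m$ is covered by some $A'\subsetneq A$ containing $j$.*

*Proof.* Let $D=|A|!$. When $P_A$ or $z_uP_A^{t,u}$ is expanded, every negative term uses a factor $-z_i^D$ with $i\in A$.

If $A$ covers $m$, no term using such a factor contributes to $z^m$. The remaining terms of $P_A$ form the series
$$\prod_{t\in A}(1+\dots+z_t^{D-1})\prod_{u\notin A}\frac{z_u^{(|A|+1)!}}{1-z_u/2},$$
whose coefficient at $m$ is at least $2^{-|m|}$. This proves the first part.

Now suppose $W_A[m]<0$. Then $m_i\ge D$ for some $i\in A$. Also $m_u\ge D$ for all $u\notin A$, because $z_u^D$ divides $W_A$. So $Z=\{i:m_i<D\}$ is a proper subset of $A$ that contains $j$.

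Start with $A'=\{j\}$. While some $u\notin A'$ has $m_u<(|A'|+1)!$, add it to $A'$. This maintains $m_t<|A'|!$ for all $t\in A'$. It also maintains $A'\subseteq Z$, since $|A'|<|A|$ implies $(|A'|+1)!\le D$. When the process stops, $A'$ covers $m$. ■

**Non-negativity.** Two kinds of monomials occur in $W$. The first is $z^m$ with $m\in\mathbb N^q$. Since $\sum_{j\in A}h_j/a_A\le1$, for small enough $\theta$ we have
$$W[m]\ge(1-O_q(\theta))\,2^{-|m|}\ge2^{-|m|-1}.\tag{4.7}$$

The second is $z^m/z_j$ with $m\in\mathbb N^q$ and $m_j=0$. Its coefficient is
$$W[m-e_j]=h_j\sum_{A\ni j}\theta^{|A|}\frac{W_A[m]}{a_A}.\tag{4.8}$$
Suppose the summand of $A$ is negative. Claim 4.9 supplies $A'\subsetneq A$ containing $j$, whose summand is at least $\theta^{|A|-1}2^{-|m|-1}/a_A$, because $a_{A'}\le a_A$. So each negative summand has absolute value $O_q(\theta)$ times the largest summand. There are at most $2^q$ summands. For small enough $\theta=\theta(q)$, the sum is therefore non-negative and at least half its largest summand.

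This proves that $X$ is a faithful kernel. The coefficients in Equations 4.7 and 4.8 are $O_q(2^{-|m|})$, which gives the first part of the lemma.

**Reachability.** We have shown that $X$ can make the following moves from any $g$.

- It moves to $g+e_t$ with probability $\Omega_q(1)$, by Equation 4.7.
- For $j\in A$ with $g_j\ge1$, it moves to $g-e_j+(|A|+1)!\sum_{u\notin A}e_u$ with probability $\Omega_q\big(g_j/(g(A)+1)\big)$. This follows from Equation 4.8, since $A$ covers $(|A|+1)!\sum_{u\notin A}e_u$.

The first move handles $h'=h+e_t$. For $h'=h-e_t$, order the types so that $h'_1\le\dots\le h'_q$. Starting from $g=h$, for $j=1,\dots,q$ in turn, repeat the second move with $A=[j]$ until $g_j=h'_j$.

We have $g\ge h'$ throughout. Whenever a move is made in phase $j$, we have $g_j>h'_j\ge h'_i=g_i$ for all $i<j$. Hence $g_j/(g(A)+1)\ge1/(q+1)$, and the move has probability $\Omega_q(1)$. Each move leaves the earlier coordinates unchanged and adds at most $q!$ to each later one. So we reach $h'$ within $(1+q!)^q$ moves. This proves the second part of the lemma. ■

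The probabilities $X(h,\cdot)$ are explicit rationals, bounded by $O_q(1)$ times a shifted product of geometric distributions. They can therefore be sampled by rejection. For fixed $q$, Algorithm 4.8 runs in expected polynomial time if $M$ does.

## 5 The price of truthfulness

We interpret $\varepsilon/\eta$ as $\infty$ when $\eta=0$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $q\ge6$, and suppose $\Delta=\min\{\varepsilon n/q,\ \varepsilon/\eta\}\ge C$. Then there is a game with $n$ players and $q$ types in which:*

1. *Some truthful mechanism is $0$-efficient.*
2. *Some $\varepsilon$-differentially private mechanism is $O(q/\varepsilon)$-efficient.*
3. *Every $(\varepsilon,\eta,\delta)$-PTE mechanism has $\delta\ge c\,\frac q\varepsilon\ln\Delta$. This holds even if only the outcome, and not the payments, must be private.*

Together with Theorem 4.1 and Proposition 4.4, this determines the best possible form of Xiao's theorem.

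**Corollary 5.2.** *Suppose $6\le q\le(\varepsilon n)^{0.99}$ and $\Delta\ge C$. The worst-case additional loss needed to make a truthful mechanism $(\varepsilon,\eta)$-differentially private, while keeping it truthful, is*
$$\Theta\Big(\frac q\varepsilon\log\min\{\varepsilon n,\ \varepsilon/\eta\}\Big).$$

The proof uses a statistic $F$ on which a player of type $1$ has the same effect as a player who is of type $0$ with a small probability $\kappa$, and of type $2$ otherwise. Truthfulness forces the mechanism to respect one direction of this identity. As in privacy amplification by subsampling [12], each player of type $1$ can then reduce $\mathbb E[F]$ only by a factor of about $1-\kappa\varepsilon$. The true value of $F$ falls faster than that. To stay accurate, the mechanism must make $\mathbb E[F]$ small from the start, and this takes $\Omega(\log(1/\kappa)/\varepsilon)$ fictitious players.

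### 5.1 The game

Set
$$K=\lfloor\Delta^{1/6}\rfloor,\qquad\kappa=1/K,\qquad\beta=e^{-3\varepsilon},\qquad\gamma=1-\kappa(1-\beta),\qquad R=2\lceil K^3/\varepsilon\rceil.$$
By the choice of $C$, we may assume that $K$ exceeds any given absolute constant.

The outcomes are the histograms $g\in\mathbb N^q$ with $|g|=n$, and $w(h,g)=-\frac12\|h-g\|_1$. We form $N=\lfloor(q-1)/5\rfloor$ disjoint *blocks* of five types. The remaining types are *idle* and have value $0$ for every outcome.

Within a block, name the types $0,\dots,4$, and divide them into the two *groups* $\{0,1,2\}$ and $\{3,4\}$. All the following definitions refer to the coordinates of that block. Let
$$F(g)=\beta^{g_0}\gamma^{g_1},\qquad H(g)=\gamma^{g_1},$$
so that $0\le F\le H\le1$. Call $g$ *even* or *odd* according to the parity of $\lfloor g_4/R\rfloor$. Define functions $V_t(g)\in[0,2]$ as follows.

| | $V_0$ | $V_1$ | $V_2$ | $V_3$ | $V_4$ |
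|---|---|---|---|---|---|
| $g$ even | $0$ | $F$ | $\kappa F+H$ | $0$ | $H$ |
| $g$ odd | $H$ | $0$ | $0$ | $0$ | $H$ |

A type $t$ in group $A$ has value $V_t(g)+3g(A)$. Dividing all values and payments by $3n+2$ puts the values in $[0,1]$ and affects nothing else, so we omit this scaling.

**Lemma 5.3.** *Consider the mechanism that outputs the reported histogram $g$, charges type $2$ of each block $(1-\gamma)F(g)$ if $g$ is even for that block, and charges nothing else. This mechanism is truthful.*

*Proof.* Payments lie in $[0,1]$, so an idle player cannot gain by lying. Any other player who reports outside her group loses $3$ from the group term. She gains at most $2$ from $V_t$ and at most $1$ from payments.

Reports within a group change neither the group term nor the parity. Types $3$ and $4$ are indifferent between reports $3$ and $4$. In the odd case, types $1$ and $2$ are indifferent among reports $0,1,2$, and report $0$ maximizes $H$.

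In the even case, let $f\le y$ be the values of $F$ and $H$ on the histogram of the other players. Using $1-\gamma=\kappa(1-\beta)$, the utilities without the group term are:

| | report $0$ | report $1$ | report $2$ |
|---|---|---|---|
| type $0$ | $0$ | $0$ | $-(1-\gamma)f$ |
| type $1$ | $\beta f$ | $\gamma f$ | $\gamma f$ |
| type $2$ | $\kappa\beta f+y$ | $\kappa\gamma f+\gamma y$ | $\kappa\beta f+y$ |

Each diagonal entry is a maximum of its row, because $\beta\le\gamma$ and $\kappa(\gamma-\beta)f\le\kappa(1-\beta)y=(1-\gamma)y$. ■

### 5.2 The lower bound

Let $t_1,\dots,t_k$ be types in the same group, with $t_{k+1}=t_1$. For any truthful mechanism, add the inequalities stating that $t_i$ does not gain by reporting $t_{i+1}$. The payments and the group terms cancel, leaving the *cycle inequality*
$$\sum_{i=1}^k\Big(\mathbb E_{h+e_{t_i}}[V_{t_i}]-\mathbb E_{h+e_{t_{i+1}}}[V_{t_i}]\Big)\ge0.\tag{5.1}$$
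Here $h$ is the histogram of the other players, and the subscript is the mechanism's input.

Let $n_1=\lceil K^2/\varepsilon\rceil$ and $n_2=2K^2R$. Then $n_1+n_2\le K^6/\varepsilon\le n/q$. Let $\mathcal I$ be the set of histograms on one block with $n_1$ players in the first group and $n_2$ in the second.

A *rule* maps each $h\in\mathcal I$ to a distribution of $g\in\{0,\dots,n\}^5$. It is *admissible* if it satisfies all cycle inequalities and is $(\varepsilon,\eta)$-differentially private under changes of one report within a group.

**Lemma 5.4.** *Let $L=\frac{\ln K}{18\varepsilon}$. Every admissible rule has an input $h\in\mathcal I$ with $\mathbb E\|g-h\|_1>L$.*

We deduce the theorem before proving the lemma.

*Proof of Theorem 5.1.* Part 1 follows from Lemma 5.3. For Part 2, let $M$ be that mechanism, output $\overline M((h+\zeta)_+)$ with $\zeta\leftarrow\mathcal G^q$, and apply Lemma 3.1.

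For Part 3, the admissible rules form a non-empty compact convex set, and $\mathbb E\|g-h\|_1$ is linear in the rule. By Lemma 5.4 and the minimax theorem, there is a distribution $\mathcal D$ on $\mathcal I$ under which every admissible rule has expected error at least $L$.

Draw the input of each block independently from $\mathcal D$, and give the remaining players a fixed idle type. Fix an $(\varepsilon,\eta,\delta)$-PTE mechanism. For each block, average over the inputs of the other blocks and keep only this block's output coordinates. The result is an admissible rule. Summing over the blocks gives $\delta\ge NL/2=\Omega(\frac q\varepsilon\ln\Delta)$. ■

*Proof of Lemma 5.4.* Suppose an admissible rule has $\mathbb E\|g-h\|_1\le L$ on all of $\mathcal I$. For integers $i,j\ge0$ with $i+j\le n_1$, and $b\in\{0,\dots,2K^2-1\}$, consider the input
$$h(i,j,b)=\big(i,\ j,\ n_1-i-j,\ n_2-(b+\tfrac12)R,\ (b+\tfrac12)R\big).$$
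Write $\mathbb E^{\rm ev}_{ij}$ for the expectation over the output when $b$ is a uniformly random even index, and $\mathbb E^{\rm od}_{ij}$ when it is a uniformly random odd index. Define
$$\Phi(i,j)=\mathbb E^{\rm ev}_{ij}[F],\qquad A(i,j)=\mathbb E^{\rm ev}_{ij}[V_1-V_0],\qquad B(i,j)=\mathbb E^{\rm ev}_{ij}[V_0-V_2]+\mathbb E^{\rm od}_{ij}[V_0-V_2].$$

**Using truthfulness.** Let $i+j<n_1$. Starting from $h(i,j,b)$, a player of type $2$ who reports $0$ increases $i$, and one who reports $1$ increases $j$. Average Equation 5.1 for the cycle $(0,1,2)$ over even $b$, and for the cycle $(0,2)$ over odd $b$. The sum of the two averages is
$$A(i,j+1)-A(i,j)+B(i+1,j)-B(i,j)\ge0.\tag{5.2}$$

We next relate $A$ and $B$ to $\Phi$. The cycle $(3,4)$ says that $\mathbb E[H]$ does not decrease when a report changes from $3$ to $4$. So for fixed $i,j$ it is non-decreasing in $b$. It also lies in $[0,1]$. Pairing each even $b$ with $b+1$ gives
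$$0\le\mathbb E^{\rm od}_{ij}[H]-\mathbb E^{\rm ev}_{ij}[H]\le\kappa^2.$$

The output has the parity of $b$ unless $|g_4-h_4|\ge R/2$. By Markov's inequality, this exception has probability at most $2L/R\le\kappa^2$. Now $V_1-V_0$ equals $F$ on even outputs and $-H$ on odd outputs, and these differ by at most $2$. Similarly, $V_0-V_2$ equals $-\kappa F-H$ on even outputs and $H$ on odd outputs, and these differ by at most $3$. Therefore
$$|A-\Phi|\le2\kappa^2,\qquad|B+\kappa\Phi|\le7\kappa^2.\tag{5.3}$$

**Using privacy.** Put $\varepsilon_1=1-e^{-\varepsilon}\in[\varepsilon/2,\varepsilon]$. Since $F\in[0,1]$, privacy gives $\Phi(i,j)\le e^\varepsilon\Phi(i+1,j)+\eta$. As $\eta\le\kappa\varepsilon$, it follows that
$$\Phi(i,j)-\Phi(i+1,j)\le\varepsilon_1\Phi(i,j)+\kappa\varepsilon.\tag{5.4}$$

Let $\ell=\lceil1/\varepsilon\rceil$ and $a(j)=\frac1\ell\sum_{i=0}^{\ell-1}A(i,j)$. For $j+\ell\le n_1$, average Equation 5.2 over $0\le i<\ell$. The $B$ terms telescope, and Equations 5.3 and 5.4 give
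$$\begin{aligned}a(j)-a(j+1)&\le\frac{B(\ell,j)-B(0,j)}\ell\le\kappa\,\frac{\Phi(0,j)-\Phi(\ell,j)}\ell+14\kappa^2\varepsilon\\&\le\kappa\varepsilon_1\big(a(j)+2\kappa^2\big)+15\kappa^2\varepsilon\ \le\ \kappa\varepsilon_1\big(a(j)+32\kappa\big).\end{aligned}$$

Let $k$ be the least integer with $(1-\kappa\varepsilon_1)^k\le\kappa^{2/3}$. Then $k\le1+2K\ln K/\varepsilon$, so $k+\ell\le n_1$ for large $K$. Iterating the last inequality, and using the minimality of $k$ and $a(0)\ge-2\kappa^2$, we get
$$a(k)+32\kappa\ \ge\ (1-\kappa\varepsilon_1)^k\big(a(0)+32\kappa\big)\ \ge\ \tfrac12\kappa^{2/3}\big(a(0)+32\kappa\big).\tag{5.5}$$

**Using efficiency.** Let $i<\ell$, so that $i\le1/\varepsilon$. On input $h(i,0,b)$ we have $\mathbb E[g_0+g_1]\le1/\varepsilon+L$. Since $\gamma\ge\beta$, Jensen's inequality gives
$$\Phi(i,0)\ge\beta^{1/\varepsilon+L}=e^{-3}\kappa^{1/6}.$$
Hence $a(0)+32\kappa\ge e^{-3}\kappa^{1/6}$.

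Next, $1-\beta=\varepsilon_1(1+e^{-\varepsilon}+e^{-2\varepsilon})\ge\frac32\varepsilon_1$, because $\varepsilon\le1$. Thus
$$\gamma\le1-\tfrac32\kappa\varepsilon_1\le(1-\kappa\varepsilon_1)^{3/2},$$
and so $\gamma^k\le\kappa$. The function $x\mapsto\gamma^x$ is $(1-\gamma)$-Lipschitz on $\mathbb N$, and $1-\gamma\le3\kappa\varepsilon$. Therefore
$$\Phi(i,k)\le\mathbb E^{\rm ev}_{ik}[\gamma^{g_1}]\le\gamma^k+3\kappa\varepsilon L\le\kappa(1+\ln K).$$
Hence $a(k)+32\kappa\le\kappa(35+\ln K)$.

Substituting both bounds into Equation 5.5 yields $35+\ln K\ge\frac12e^{-3}K^{1/6}$, which is false for large $K$. ■

## 6 Conclusions

We have shown that a truthful mechanism on a small type space can be made purely differentially private without losing truthfulness. When $6\le q\le(\varepsilon n)^{0.99}$, the optimal additional loss is $\Theta(q\log(\varepsilon n)/\varepsilon)$. For moneyless mechanisms on a fixed type space it is $\Theta(1/\varepsilon)$.

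Several questions remain. Our bound on $C(q)$ is very large, and we do not know whether a polynomial suffices. When $q$ is close to $\varepsilon n$, our upper and lower bounds have the different factors $\log(\varepsilon n)$ and $\log(\varepsilon n/q)$. Finally, we have used truthfulness in expectation, which is the definition in [17]. Xiao's padding also preserves truthfulness for every fixing of the coins, and our two transformations are not claimed to do so. The cost of pure privacy under that stronger requirement is open.
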